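\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tstar}{t_*}
\newcommand{\Kset}{\mathcal K}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}

\title{Extremal and typical BFGS trial rates for tilted absolute values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For tilts $u\in(9/5,13/6)$, Q.~Chen recently found two BFGS executions on $\max\{x,-ux\}$ with different trial-normalized rates, contrary to a conjecture of Lewis and Overton. We determine how large this dependence on the initialization can be, and where the typical rate lies. For every $u\ge2$, the fastest nonterminating executions spend exactly one trial per bit of accuracy, and the slowest spend at most $(2+o(1))u\ln u$. For an explicit set of tilts of density one half, containing all integers $u\ge8$, we find the entire set of rates in closed form. For large $u$ away from narrow resonance windows, almost every initialization spends between about $\frac12\log_2u$ and $\log_2u$ trials per bit, according to a formula involving the binary digits of the neighboring integers. Inside the windows almost every execution falls into a trap. Along an explicit sequence of rational tilts it then spends $(2+o(1))u\ln u$ trials per bit, so the worst-case bound is sharp, including its constant.
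\end{abstract}

\section{Introduction}\label{sec:introduction}

On many nonsmooth problems, BFGS is observed to converge linearly in the number of function evaluations~\cite{LO2008,LO2013}. Most of the available theory concerns success or failure rather than speed. Guo and Lewis~\cite{GL} proved convergence on a class of nonsmooth convex functions, Xie and W\"achter~\cite{XW} treated a piecewise linear model, and Xie~\cite{Xie} obtained both convergence theorems and convex counterexamples. On the side of rates, Y.~Chen~\cite{YChen} constructed semialgebraic functions on $\mathbb R^4$ with identical local variational data whose linear factors tend to one on open sets of starting points.

The basic model for the rate question is
\[
        f_u(x)=\max\{x,-ux\},\qquad u>0,
\]
with the doubling--bisection Armijo--Wolfe line search. Lewis and Overton conjectured that all nonterminating executions share one R-linear rate per trial~\cite[Conjecture~4.1]{LO2008}. Q.~Chen~\cite{QChen}, in the work closest to ours, disproved this by exhibiting two periodic executions for each $u\in(9/5,13/6)$. We express a rate $\rho$ through its \emph{cost} $K=-1/\log_2\rho$, the number of trials per bit of accuracy. At $u=2$ the two executions of~\cite{QChen} have costs $1.84\ldots$ and $1.93\ldots$. This leaves open how far apart the costs can be, and what cost a typical start has.

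This paper answers these questions in three theorems. First, for every $u\ge2$ the least cost is exactly $1$, and no cost exceeds $(2\log_2u+4)/\log_2(1+1/u)$. Write $u=n+\theta$ with $n$ an integer and $0<\theta\le1$, and let $N(t)$ be the number of trials that the line search needs to reach the stepsize $t$. If $\theta\ge1/2+4/u$, the set of all rates is exactly
\[
        \left[\frac12,\ \left(\frac{u(n+1)}{2(u+1)^2}\right)^{1/(N(n+1)+2)}\right].
\]
Second, when $u$ is large and $1+1/u\le u\theta\le3/2-\varepsilon$, an open set of initializations of full measure has cost of order $(\log u)/(u\theta-1)$. For $u=n+1/(n-1)$ with $n$ even, that cost is $(2+o(1))u\ln u$, which matches the upper bound. Third, when $u\theta\notin(1-\varepsilon,3/2+\varepsilon)$, almost every initialization has cost
\[
        \frac{(1-\theta)N(n)+\theta N(n+1)+3}{2}+O\!\left(\frac{\log^3u}{u}\right).
\]
We do not determine the typical cost in the two remaining transition zones, at $u\theta\approx1$ and $u\theta\approx3/2$.

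The scale-free state that we start from is taken from~\cite{QChen}. The trap is related to the small invariant intervals that Keller~\cite{Keller} and Blank and Keller~\cite{BK} found near periodic turning points of perturbed expanding maps. For the third theorem we follow the method of Lasota and Yorke~\cite{LY} and the perturbation scheme of Keller and Liverani~\cite{KL}, and we sum inverse slopes as in the growth lemmas for billiards~\cite{CM}. Our maps have infinitely many branches and their least slope tends to one, so we prove the required uniform estimates directly.

Section~\ref{sec:dynamics} reduces the algorithm to a map of the unit interval. Section~\ref{sec:range} studies the range of the rates. Sections~\ref{sec:resonant} and~\ref{sec:nonresonant} treat resonant and nonresonant tilts, and Section~\ref{sec:consequence} returns to the conjecture.

\section{Trial cost and the return map}\label{sec:dynamics}

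We use the algorithm of~\cite{LO2008,QChen}, with Armijo parameter $c_1=0$ and any Wolfe parameter $c_2\in(0,1)$. Let $g=f_u'$. At a state $(x,H)$ with $x\ne0$ and $H>0$, the direction is $p=-Hg(x)$. The search begins with $t=1$ and the bracket $(0,\infty)$. If $f_u(x+tp)\ge f_u(x)$, then $t$ becomes the upper end of the bracket. Otherwise, if $g(x+tp)p\le c_2g(x)p$, it becomes the lower end. In the remaining case $t$ is accepted, and
\[
        x_+=x+tp,\qquad H_+=\frac{x_+-x}{g(x_+)-g(x)}.
\]
After a failure, the search doubles $t$ if the bracket is unbounded and tries its midpoint if not. An execution \emph{terminates} when a trial point equals zero.

For a nonterminating execution with trial values $v_1,v_2,\dots$, the rate and the cost are
\[
        \rho=\limsup_{i\to\infty}v_i^{1/i},\qquad K=-1/\log_2\rho.
\]
Let $\Kset(u)$ be the set of all these costs. Since $f_{1/u}(x)=f_u(-x/u)$, the tilts $u$ and $1/u$ are equivalent. Except in Remark~\ref{rem:small} we assume $u\ge2$. Put
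\begin{gather*}
        a=1+1/u,\qquad b=1+u,\qquad \sigma=ab=a+b,\qquad s_t=\sigma/t,\\
        n=\lceil u\rceil-1,\qquad \theta=u-n\in(0,1],\qquad d=u\theta-1,\qquad L=\log_2u.
\end{gather*}

Let $\tstar=-x/p$ be the zero-crossing stepsize. The Wolfe test holds exactly when the trial point has crossed the origin, and that point then has absolute value $(t-\tstar)|p|$. Inserting this in the Armijo test and in the update gives the rules of~\cite[Propositions~2.1 and~2.2]{QChen}:
\begin{equation}\label{eq:rules}
\begin{array}{c|ccc}
 &\text{accepted stepsizes}&H_+&t_{*,+}\\ \hline
x>0&\tstar<t<a\tstar&tH/b&a(1-\tstar/t)\\
x<0&\tstar<t<b\tstar&tH/a&b(1-\tstar/t)
\end{array}
\end{equation}

Let $t$ be a dyadic rational with $1\le2^m\le t<2^{m+1}$, and let $\nu(t)$ be its $2$-adic valuation. Counting doublings and bisections, a search that accepts $t$ makes
\begin{equation}\label{eq:N}
        N(t)=\begin{cases}m+1,&t=2^m,\\ 2m+2-\nu(t),&t>2^m\end{cases}
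\end{equation}
trials. A search that accepts $2^{-j}$, $j\ge0$, makes $j+1$ trials.

\begin{proposition}[Return map]\label{prop:map}
Let $x>0$ and $\tstar=u-y$ with $y\in(0,1]$. If $y=\theta$, the execution terminates. Otherwise the accepted stepsize is
\begin{equation}\label{eq:t}
 t=\begin{cases}
 n+1,&y<\theta/a,\\
 n+\frac12,&\theta/a\le y<\theta,\\
 n,&\theta<y<(1+\theta)/a,\\
 n-\frac12,&y\ge(1+\theta)/a,
 \end{cases}
\end{equation}
and the last case occurs only if $d\le0$. Put $z=Z(y)=s_t(t-u+y)$. Then $0<z<a$, and the next search accepts $2^{-j}$, where $j\ge0$ is defined by $2^{-j}<z\le2^{1-j}$. After these two steps the iterate is positive, $H$ has been divided by $2^js_t$, and $y$ has been replaced by
\[
        F(y)=2^jz-1\in(0,1].
\]
\end{proposition}

\begin{proof}
The first search stops at its first trial in $W=[\tstar,a\tstar)=[u-y,u+1-ay)$. Until then $W$ lies inside the open bracket. Since $\tstar\ge1$, all trials are integers until the bracket has the form $(k,k+1)$, and the next trial is then $k+\frac12$. The length $\tstar/u$ of $W$ is less than $1$. It exceeds $\frac12$ unless $u=2$ and $\tstar=1$. Hence the search stops at the unique integer in $W$ if there is one, and otherwise at a half-integer in the interior of $W$. This gives \eqref{eq:t} and the termination criterion.

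By \eqref{eq:rules}, the second search has acceptance interval $(z/b,z)$, where $z=\sigma(1-\tstar/t)\in(0,a)$. As $b>2$, this interval contains $2^{-j}$, and the trials $2^{-i}$ with $0\le i<j$ fail Armijo. The new zero-crossing stepsize is $b-2^jz=u-F(y)$, and the factor in $H$ is read from \eqref{eq:rules}.
\end{proof}

The second paragraph of the proof applies to any positive iterate. Thus every nonterminating execution reaches a state of the above form within three accepted steps. The resulting $y$ is a nonconstant affine function of the initial $\tstar$ on each of countably many intervals. Consequently, a statement about the tail of the execution that holds for almost every $y$ holds for almost every $(x_0,H_0)$. Only countably many $y$ lead to termination.

We call $(t,j)$ the \emph{digit} of $y$. The digits $(t_k,j_k)$ of the points $y_k=F^k(y)$ form its \emph{itinerary}. Each digit occupies an interval, on which $F$ is affine with slope $2^js_t$. The stepsizes that occur satisfy $t\ge\frac32$ and $u-1<t<b$, and
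\begin{equation}\label{eq:sizes}
        a<s_t<4,\qquad s_t=1+O(1/u),\qquad \max\{2,L\}\le N(t)\le2L+3.
\end{equation}

\begin{lemma}[Cost of an itinerary]\label{lem:cost}
The cost is $K=\limsup_kT_k/\Lambda_k$, where
\[
        T_k=\sum_{i<k}\bigl(N(t_i)+j_i+1\bigr),\qquad
        \Lambda_k=\sum_{i<k}\bigl(j_i+\log_2s_{t_i}\bigr).
\]
Accepted values, indexed by cumulative trial count, give the same cost.
\end{lemma}

\begin{proof}
Trial $T_k$ is accepted. Its value is $u-y_k$ times the current $H$, so it is comparable to $2^{-\Lambda_k}$, with constants independent of $k$. The next search makes boundedly many trials, of value $O(2^{-\Lambda_k})$. In the search after that, the stepsize $2^{-i}$ gives a value $O(2^{-\Lambda_k-i})$. Thus trial $T_k+r$ has value $O(2^{-\Lambda_k-r})$ for $0\le r\le T_{k+1}-T_k$. By \eqref{eq:sizes}, $\Lambda_{k+1}-\Lambda_k\le T_{k+1}-T_k$. Up to a constant factor, these values therefore lie below the geometric interpolation of $2^{-\Lambda_k}$ and $2^{-\Lambda_{k+1}}$. So the trials $T_k$ alone determine $\rho$.
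\end{proof}

\begin{lemma}[Landing estimates]\label{lem:landing}
If $j=0$, then $F(y)<1/u$. If $u\ge8$ and $t=n\pm\frac12$, then $j=1$ and $F(y)=O(1/u)$. More precisely, for $u\ge8$ and $t=n+\frac12$,
\begin{equation}\label{eq:half}
 \frac{\frac32-\theta+(1-2\theta)/u}{n+\frac12}\le F(y)<
 \frac{\frac32+\theta+1/u}{n+\frac12}\le\frac3u.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $z<a$. For $t=n+\frac12$, the first two fractions in \eqref{eq:half} are the values of $2Z-1$ at the ends of $[\theta/a,\theta)$. Both lie in $(0,1)$, so $j=1$. For $t=n-\frac12$ we have $\theta\le1/u$, and $(n-\frac12)(2Z-1)$ lies between $\frac12-\theta-(1+2\theta)/u>0$ and $\frac52+\theta+1/u$.
\end{proof}

Near $z=1$ we use the coordinate $\xi_k=u(Z(y_k)-1)$. It is always less than $1$, and it is positive exactly when $j_k=0$. Proposition~\ref{prop:map} gives two transitions,
\begin{equation}\label{eq:AB}
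\begin{aligned}
 \sA:\quad&\xi_{k+1}=s_{n+1}\xi_k-\alpha&&\text{if }j_k=0,\ t_{k+1}=n+1,\\
 \sB:\quad&\xi_{k+1}=2s_n\xi_k+\beta&&\text{if }j_k=1,\ t_{k+1}=n,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:alphabeta}
 \alpha=u\bigl(1-s_{n+1}(1-\theta)\bigr)=\frac{bd+\theta}{n+1},\qquad
 \beta=u\bigl(s_n(1-\theta)-1\bigr)=1-\frac{bd}{n}.
\end{equation}
For bounded $d$, we have $\alpha=d+O(1/u)$ and $\beta=1-d+O(1/u)$.

\section{The range of the rates}\label{sec:range}

Call a word $w$ of $k$ digits \emph{full} if the points whose itineraries begin with $w$ form an interval with positive left endpoint, and $F^k$ maps this interval onto $(0,1]$. Let $K(w)$ be the ratio $T_k/\Lambda_k$ of the word.

\begin{lemma}[Full words]\label{lem:full}
The digit $(\lfloor u\rfloor,j)$ is full for all large $j$. If $w$ is full, then $[1,K(w)]\subset\Kset(u)$.
\end{lemma}

\begin{proof}
Just to the right of $u-\lfloor u\rfloor$ we have $t=\lfloor u\rfloor$, and $Z$ increases from $0$. This proves the first claim.

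An infinite concatenation of full words determines nested intervals, each containing the closure of the next. It is therefore the itinerary of some $y$, and the execution from $(u-y,1)$ does not terminate. Repeating $w$ gives the cost $K(w)$. The itinerary $(\lfloor u\rfloor,j),(\lfloor u\rfloor,j+1),\dots$ gives the cost $1$. For $1<K<K(w)$, choose a full digit $(\lfloor u\rfloor,j)$ with ratio less than $K$, and interleave it with $w$ at the limiting frequency for which $T_k/\Lambda_k\to K$.
\end{proof}

\begin{theorem}[Fastest and slowest executions]\label{thm:range}
Let $u\ge2$.
\begin{enumerate}
\item The least element of $\Kset(u)$ is $1$, so the fastest rate is $\frac12$. The set $\Kset(u)$ contains a nondegenerate interval starting at $1$, and
\begin{equation}\label{eq:upper}
        \sup\Kset(u)\le\frac{2L+4}{\log_2(1+1/u)}.
\end{equation}
\item If $\theta\ge\frac12+\frac4u$, and in particular if $u\ge8$ is an integer, then
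\begin{equation}\label{eq:exact}
        \Kset(u)=[1,K^*],\qquad K^*=\frac{N(n+1)+2}{1+\log_2s_{n+1}}.
\end{equation}
\item $\Kset(2)=[1,\,8/\log_2(27/2)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sizes}, the ratio of each digit exceeds $1$ and is at most the right side of \eqref{eq:upper}. Part~1 now follows from Lemmas~\ref{lem:cost} and~\ref{lem:full}.

In part~2 we have $u\ge8$ and $d>0$, so $t\ne n-\frac12$. Since $s_{n+1}\le a^2$,
\[
 s_n(1-\theta)\le s_{n+1}\Bigl(1-\theta+\frac3u\Bigr)\le a^2\Bigl(\frac12-\frac1u\Bigr)\le\frac12.
\]
This has three consequences. Every digit with $t=n$ has $j\ge2$. Every $y\le3/u$ has $t=n+1$ and $j\ge2$. Finally, $Z$ maps $(0,\theta/a)$ onto an open interval containing $[\frac12,1]$, so $(n+1,1)$ is full and $[1,K^*]\subset\Kset(u)$.

For the reverse inclusion, define the excess of a digit by
\[
        e(t,j)=N(t)+j+1-K^*(j+\log_2s_t).
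\]
It suffices to bound the partial sums of the excesses from above. Since $s_t\ge s_{n+1}$,
\[
        e(t,j)\le N(t)-N(n+1)-(K^*-1)(j-1).
\]
Let $2^m\le n<2^{m+1}$. Then $N(n),N(n+\frac12)\le2m+3$ and $N(n+1)\ge m+2$. Also
\[
        (m+2)\log_2s_{n+1}\le\frac{2(L+2)}{u\ln2}<2,
\]
which gives $K^*\ge m+2$. Hence $N(t)-N(n+1)\le K^*-1$, and
\[
 e(n+1,j)\le(K^*-1)(1-j),\qquad e(t,j)\le(K^*-1)(2-j)\quad(t=n,\ n+\tfrac12).
\]
Only $(n+1,0)$ and $(n+\frac12,1)$ can have positive excess, and that excess is at most $K^*-1$. By Lemma~\ref{lem:landing}, each of them is followed by a digit $(n+1,j)$ with $j\ge2$, whose excess is at most $-(K^*-1)$. This proves \eqref{eq:exact}.

For $u=2$, we have $t=2$ and $Z=9y/4$ on $(0,\frac23)$, while $t=\frac32$ and $Z=3y-\frac32$ on $[\frac23,1)$. The digit $(\frac32,0)$ has image $(0,\frac12)$, which contains the interval $(\frac29,\frac49]$ of the full digit $(2,1)$. So the word $(\frac32,0)(2,1)$ is full, and its ratio is $8/\log_2(27/2)$. Relative to this ratio the excesses are
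\[
        e(\tfrac32,0)=-e(2,1)=0.62\ldots,\qquad e(2,0)=0.50\ldots,
\]
and each unit of $j$ subtracts $1.13\ldots$. One digit with $j=0$ leads to $y<\frac12$, so the next digit has $t=2$. Two consecutive digits with $j=0$ lead to $y<\frac18$, so the next digit has $t=2$ and $j\ge2$. In both cases the excess of a run of digits with $j=0$ is cancelled by the digit that follows it.
\end{proof}

\begin{remark}\label{rem:small}
The lower bound in part~1 fails for $1<u<2$. In that range $t=1$ is accepted when $\tstar$ is slightly below $1$, and the second search is as in Proposition~\ref{prop:map}. Thus $(1,j)$ is full for large $j$ and yields a periodic execution of cost $(j+2)/(j+\log_2\sigma)$. Since $\sigma>4$, these costs are distinct and less than $1$. In particular, the rate depends on the initialization on the whole interval considered in~\cite{QChen}, and indeed for every $u\ne1$.
\end{remark}

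\section{Resonant tilts}\label{sec:resonant}

Fix $0<\varepsilon<\frac14$. In this section and the next, $u$ is sufficiently large in terms of $\varepsilon$, and implied constants depend only on $\varepsilon$. Here we assume
\begin{equation}\label{eq:resonant}
        1/u\le d\le\tfrac12-\varepsilon.
\end{equation}
This describes an interval of tilts of length about $(\frac12-\varepsilon)/n$ to the right of each large integer $n$. Call an execution \emph{trapped} if $\xi_k>-\alpha$ for some $k$.

\begin{lemma}[The trap]\label{lem:trap}
A trapped execution does not terminate, and from some time on it makes only the transitions $\sA$ and $\sB$. The initial states of trapped executions contain an open set of full measure.
\end{lemma}

\begin{proof}
If $0<\xi_k<1$, then $y_{k+1}<1/u\le\theta/a$. The transition is $\sA$, and $\xi_{k+1}>-\alpha$. If $-\alpha<\xi_k\le0$, then $j_k=1$ and $y_{k+1}>1-2\alpha/u>\theta$. As $d>0$, the transition is $\sB$, and
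\begin{equation}\label{eq:climb}
        \xi_{k+1}-\xi_k\ge\beta-(2s_n-1)\alpha=1-2d+O(1/u)\ge\varepsilon.
\end{equation}
This proves the first claim.

Let $S$ be the set of $y$ whose executions neither terminate nor become trapped. Then $F(S)\subset S$. No point of $S$ has $t=n+1$ or $j=0$, since either implies $\xi>-\alpha$. The points of $S$ with $t=n$ therefore have measure at most
\[
        \sum_{j\ge1}\frac{|S|}{2^js_n}\le\frac{u}{u+2}|S|.
\]
If $t=n+\frac12$, then $F(y)=3/(2u)+O(u^{-2})$ by \eqref{eq:half}. Since $1<u\theta\le\frac32-\varepsilon$, the next digit is $(n,j)$ with $2^{-j}<s_n(F(y)-\theta)<1/u$. The slope of $F^2$ there exceeds $2^{j+1}$, so these points of $S$ have measure at most $|S|/u$. As $u/(u+2)+1/u<1$, we conclude that $|S|=0$.

Outside a countable set of initial $\tstar$, no trial stepsize ever equals an endpoint of its acceptance interval. At such an initial state, any finite number of searches have locally constant outcomes, and each $\xi_k$ is continuous. Being trapped is thus an open condition there.
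\end{proof}

Define
\[
        \varphi(\kappa)=\frac1{\ln2}+\frac1{\ln(\kappa/(\kappa-1))}\quad(\kappa>1),
        \qquad\varphi(1)=\frac1{\ln2}.
\]

\begin{theorem}[Slow convergence from almost every start]\label{thm:resonant}
Assume \eqref{eq:resonant}. On an open dense set of initial states of full measure, the execution is nonterminating and
\begin{equation}\label{eq:order}
        K\ge N(n),\qquad K\asymp L/d.
\end{equation}
As $d\to0$, uniformly in $u$ and in these initial states,
\begin{equation}\label{eq:profile}
        K=(1+o(1))\,\frac{u\,N(n+1)}{\varphi(ud)}.
\end{equation}
Every nonterminating execution either satisfies these estimates or has $K\le2L+5$.
\end{theorem}

\begin{proof}
An execution that is never trapped has $j_k\ge1$ for all $k$, so $K\le2L+5$ by \eqref{eq:sizes}. By Lemma~\ref{lem:trap}, it remains to prove the estimates for all trapped executions.

In Lemma~\ref{lem:cost}, group $j_k$ with $t_{k+1}$. A transition $\sA$ then contributes $N(n+1)+1$ trials and $\log_2s_{n+1}$ bits, and a transition $\sB$ contributes $N(n)+2$ trials and $1+\log_2s_n$ bits. Both ratios are at least $N(n)$ for large $u$, so $K\ge N(n)$.

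We have $s_{n+1}-1=(a+\theta)/(n+1)$. Hence $\ln s_{n+1}=(1+O(1/u))/u$, and the affine map $\sA$ has the repelling fixed point
\[
        \xi^*=\frac{a\,ud+\theta}{a+\theta}=ud\,(1+O(1/u)),\qquad \xi^*\ge1.
\]
A run of transitions $\sA$ that starts at $\xi\in(0,1)$ therefore has length $\lceil R\rceil$, where
\[
        R=\frac{\ln(\kappa/(\kappa-1))}{\ln s_{n+1}},\qquad \kappa=\xi^*/\xi>1.
\]
Runs of $\sB$ are finite by \eqref{eq:climb}.

Let $d\to0$, which forces $u\to\infty$. A transition $\sB$ lands in $(\beta-2s_n\alpha,\beta]$, so it is followed at once by a run of $\sA$ that starts at $\xi=1-O(d)$. Thus $\kappa=ud\,(1+O(d))$ and $R\ge1/(\kappa\ln s_{n+1})\to\infty$. The ratio of bits to trials for such a run together with one $\sB$ is
\[
 \frac{\lceil R\rceil\log_2s_{n+1}+1+\log_2s_n}{\lceil R\rceil(N(n+1)+1)+N(n)+2}
 =\frac{1+o(1)}{N(n+1)}\left(\frac1{u\ln2}+\frac1R\right)
 =(1+o(1))\frac{\varphi(\kappa)}{uN(n+1)}.
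\]
The function $\varphi$ is positive and continuous on $[1,\infty)$, and $\varphi(\kappa)/\kappa\to1$ at infinity. Hence $\varphi(\kappa)/\varphi(ud)\to1$ uniformly, and $\varphi(ud)\asymp ud$. This proves \eqref{eq:profile}, and also \eqref{eq:order} for $d$ below a small constant $d_0$.

For $d\ge d_0$ and large $u$, each $\sA$ decreases $\xi$ by at least $d_0/2$. Runs of $\sA$ then have bounded length, so $L\le N(n)\le K=O(L)$.
\end{proof}

\section{Nonresonant tilts}\label{sec:nonresonant}

We now assume
\begin{equation}\label{eq:nonresonant}
        d\notin\bigl(-\varepsilon,\tfrac12+\varepsilon\bigr).
\end{equation}
The main step is to show that expansion outweighs the cutting of short intervals, uniformly in $u$.

A \emph{splitting} of an interval $I\subset(0,1]$, of depth at most $M$, is a partition of $I$ into countably many intervals $J$, up to a countable set, together with integers $1\le m(J)\le M$ such that the first $m(J)$ digits are constant on $J$. The \emph{weight} $\omega(J)$ is the reciprocal of the slope of $F^{m(J)}$ on $J$. Each digit $(t,j)$ contributes a factor at most $2^{-j}$ to it. The weight of the splitting is $\sum_J\omega(J)$.

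\begin{lemma}[Uniform growth]\label{lem:growth}
There are $M$ and $\delta>0$, depending only on $\varepsilon$, such that for all large $u$ satisfying \eqref{eq:nonresonant}, every interval of length at most $\delta$ has a splitting of depth at most $M$ and weight at most $31/32$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples $(u,I)$ with $u\to\infty$ and $|I|\to0$, in which the permitted depth tends to infinity. Pass to a subsequence on which $\theta\to\bar\theta\in[0,1]$ and $d\to\bar d\in[-1,\infty]$. We obtain a contradiction by constructing splittings of bounded depth and weight at most $15/16+o(1)$.

A set on which $Z=o(1)$ has one-step weight $o(1)$. Let $E$ be the set where $j=0$ or $t=n\pm\frac12$. On an interval of length $o(1)$ disjoint from $E$, the stepsize $t$ is constant, and either $j\ge1$ takes at most two values or $Z=o(1)$. Therefore
\begin{equation}\label{eq:regular}
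 \text{an interval of length $o(1)$ disjoint from $E$ has one-step weight at most }\tfrac34+o(1).
\end{equation}
We may thus assume that $I$ meets $E$.

\smallskip
\emph{Case 1: $\bar d=\infty$.} Here $\beta<0$, so neither the digit $(n,0)$ nor the stepsize $n-\frac12$ occurs. Hence $E=E_0\cup[\theta/a,\theta)$, where $E_0$ is the interval of the digit $(n+1,0)$. It has length $O(1/u)$ and ends at $\theta/a$. The part of $I$ to the right of $\theta$ has $Z=o(1)$, and we stop it after one step. The rest consists of at most three intervals $I_1,I_2,I_3$, with digits
\[
        (n+1,1),\qquad(n+1,0),\qquad(n+\tfrac12,1)
\]
and weights at most $\frac12,1,\frac12$. The image $F(I_1)$ lies within $o(1)$ of $1$, while $F(I_2)$ and $F(I_3)$ lie in $(0,3/u)$.

If $\bar\theta=1$, then $Z=o(1)$ on $F(I_2)$ and $F(I_3)$. Stopping $I_1$ after one step and the others after two gives weight at most $\frac12+o(1)$.

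If $\bar\theta<1$, all three images avoid $E$, because $u\theta\to\infty$. On each of them $Z=1-\bar\theta+o(1)$.
\begin{itemize}
\item If $\bar\theta>\frac12$, the second digit has $j\ge2$ and takes at most two values on each image. The weight after two steps is at most $2\cdot\frac38$.
\item If $\bar\theta=\frac12$, the second step multiplies the weight by at most $\frac34$, and the new images again lie within $o(1)$ of $0$ or $1$. After two more such steps the weight is at most $2(\frac34)^3=\frac{27}{32}$.
\item If $\bar\theta<\frac12$, the second digit has $j=1$. The intervals $F^2(I_i)$ lie within $o(1)$ of $1-2\bar\theta$, and the weights are at most $\frac14,\frac12,\frac14$. Unless $\bar\theta=\frac13$, these intervals avoid $E$, and \eqref{eq:regular} gives weight at most $\frac34+o(1)$ after three steps.
\end{itemize}
Suppose finally that $\bar\theta=\frac13$. We have just shown that every interval of length $o(1)$ has a splitting of depth at most two and weight at most $1+o(1)$. The weight is at most $\frac34+o(1)$ unless all three pieces are present, in which case the interval contains $E_0$. Now $F(I_2)\subset(0,1/u)$, whereas $F(I_3)$ lies to the right of $(\frac76-o(1))/u$ by \eqref{eq:half}. Both have the digit $(n+1,1)$, so $F^2(I_2)$ and $F^2(I_3)$ are disjoint. At most one of them contains $E_0$. Splitting each $F^2(I_i)$ once more gives weight at most
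\[
        \tfrac14+\tfrac12+\tfrac14\cdot\tfrac34+o(1)=\tfrac{15}{16}+o(1).
\]

\smallskip
\emph{Case 2: $\bar d<\infty$.} Now $\theta=O(1/u)$. Call a point \emph{low} or \emph{high} if it is within $o(1)$ of $0$ or of $1$, respectively. All points of $E$, and hence of $I$, are low or high. Fix an integer $M$. We stop a piece after the first step at which it is low and to the right of $\theta$, where $Z=o(1)$. All other pieces are followed for $M$ steps and are called \emph{survivors}.

At a step that does not stop the piece, either $t=n\pm\frac12$ or $Z=1+o(1)$. In both cases $j\le1$ and the image is low or high. There are thus at most $8^M$ unstopped pieces at each time, and the stopped pieces have total weight $o(1)$. It suffices to choose $M$, depending on $\bar d$, so that the survivors eventually have weight at most $\frac12$.

Suppose that $\bar d\le-\varepsilon$. Then $\alpha\le-\varepsilon/2$, so each point with $t=n+1$ has $j=0$ and
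\[
        F(y)=s_{n+1}y-\alpha/u\ge y+\varepsilon/(2u).
\]
Also $\theta<1/u$, so by \eqref{eq:half} a point with $t=n+\frac12$ is mapped to a low point to the right of $\theta$. A low point is therefore stopped within a number of steps that depends only on $\varepsilon$. A high point stays high only under the digit $(n,1)$. Hence each survivor begins with $M-O(1)$ copies of $(n,1)$, and the survivors have total weight $O(2^{-M})$.

Suppose that $\bar d\ge\frac12+\varepsilon$. A digit with $j=0$ or $t=n+\frac12$ leads to $y\le(\frac32+o(1))/u<\theta/a$. The other digits of a survivor lead to high points, where $t=n$. So a survivor is determined by its first digit and by the subsequent word in the transitions \eqref{eq:AB}, each $\sB$ contributing a factor at most $\frac12$.

The transition $\sA$ requires $0<\xi<1$ and subtracts $\bar d+o(1)$. After $\sB$ we have $\xi\le1-\bar d+o(1)$. Since $\bar d>\frac12$, neither $\sA\sA\sA$ nor $\sB\sA\sA$ occurs. A pair $\sA\sB$ that follows a $\sB$ changes $\xi$ to
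\[
        2\xi+1-3\bar d+o(1)\le\xi-(4\bar d-2)+o(1).
\]
Thus $\sB(\sA\sB)^r$ does not occur either, for some $r$ depending only on $\bar d$. Apart from boundedly many letters at its ends, the word is a concatenation of the blocks $\sB$ and $\sA\sB$, with no $r$ consecutive blocks $\sA\sB$. Each block has weight at most $\frac12$. The total weight of such concatenations with $\ell$ letters is at most the probability that $\lfloor\ell/2\rfloor$ tosses of a fair coin contain no $r$ consecutive heads. This tends to zero as $\ell\to\infty$, which completes the proof.
\end{proof}

Let $P$ be the transfer operator of $F$ on $L^1(0,1)$, so that $Pf$ is the image under $F$ of the density $f$. Let $V(f)$ be the essential total variation of $f$, extended by zero to $\mathbb R$. By the coarea formula, a function with $V(f)<\infty$ is a superposition of indicators of intervals:
\begin{equation}\label{eq:coarea}
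 f=\int\pm\one_I\,\lambda(\mathrm dI),\qquad
 \int2\,\lambda(\mathrm dI)=V(f),\qquad
 \int|I|\,\lambda(\mathrm dI)=\|f\|_1.
\end{equation}

\begin{lemma}[Uniform variation bound]\label{lem:LY}
There are $C$ and $\eta<1$, depending only on $\varepsilon$, such that
\[
        V(P^kf)\le C\eta^kV(f)+C\|f\|_1\qquad(k\ge0).
\]
\end{lemma}

\begin{proof}
Put $\eta=(31/32)^{1/M}$. Cut an interval $I$ into pieces of length at most $\delta$. Lemma~\ref{lem:growth} then gives a splitting of $I$ of weight at most $\eta^M(1+|I|/\delta)$. With $J'=F^{m(J)}(J)$, we have
\[
        P^k\one_I=\sum_J\omega(J)P^{k-m(J)}\one_{J'}\quad(k\ge M),
        \qquad\sum_J\omega(J)|J'|=|I|.
\]
We claim that $V(P^k\one_I)\le A\eta^k+C_k|I|$, with $A=2\cdot8^M\eta^{-M}$ and a bounded nondecreasing sequence $C_k$. The weights of all digits sum to at most $8$, so this holds for $k<M$ with $C_k=0$. For $k\ge M$, induction gives
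\[
        V(P^k\one_I)\le A\eta^k(1+|I|/\delta)+C_{k-1}|I|.
\]
We may therefore take $C_k=C_{k-1}+A\eta^k/\delta$. The lemma follows from \eqref{eq:coarea}.
\end{proof}

We compare $F$ with the map obtained by replacing $Z$ with the rotation $Z_0(y)=y-\theta\bmod1$. Residues are taken in $(0,1]$. The transfer operator of that map is
\[
        Qf=\sum_{j\ge1}2^{-j}f\circ\psi_j,\qquad\psi_j(y)=2^{-j}(1+y)+\theta\bmod1,
\]
and $Q1=1$.

\begin{lemma}[The limiting map]\label{lem:limit}
We have $\|(P-Q)f\|_1\le CV(f)/u$. If $\int f=0$, then $\|Q^kf\|_1\le C(7/8)^{k/4}V(f)$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Where $t$ is an integer, $Z=s_tZ_0$ and $s_t=1+O(1/u)$. The remaining points have measure $O(1/u)$. So the images of $\one_I$ under $Z$ and $Z_0$ differ by $O(1/u)$ in $L^1$, for every interval $I$. The subsequent map $z\mapsto2^jz-1$ is the same for both operators and does not increase this distance. Now \eqref{eq:coarea} gives the first claim.

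For the second, let $j_1,\dots,j_k$ be independent with $\Pr(j_i=j)=2^{-j}$, and put $\Psi=\psi_{j_k}\circ\dots\circ\psi_{j_1}$. Then $Q^kf=\mathbb E\,f\circ\Psi$. Each $\Psi$ is injective, and the images of the different $\Psi$ partition $(0,1]$.

At most one of the maps $\psi_j$ is discontinuous, and only at one point. If there is such a map, call it $\psi_{e_1}$ and call the point $c$. Define $e_2,e_3,\dots$ by $c\in\psi_{e_2}\circ\dots\circ\psi_{e_i}((0,1])$. The $i$th factor of $\Psi$ creates at most one discontinuity, and it can do so only on the event
\[
        D_i=\{(j_i,\dots,j_1)=(e_1,\dots,e_i)\}.
\]
Since $\Pr(D_i)\le2^{-i}$, the expected number of discontinuities is at most $1$. Let $r\le\infty$ be the first index with $e_r\ge2$. Then $D_i\subset D_1$ for $i<r$, and $\sum_{i\ge r}\Pr(D_i)\le2^{-r}$. So the probability that $\Psi$ is discontinuous is at most $\frac12$ if $r=1$, and at most $\frac34$ in general.

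Let $\var$ and $\osc$ denote variation and oscillation on $(0,1]$, and choose a representative with $\var f\le V(f)$. The intervals of continuity of all the maps $\Psi$ have disjoint images, and each $\Psi$ has probability at most $2^{-k}$. Therefore
\[
        \var Q^kf\le2^{-k}\var f+\osc f,\qquad
        \osc Q^kf\le2^{-k}\var f+\tfrac34\osc f.
\]
It follows that $Q^4$ contracts $\osc+\frac18\var$ by the factor $\frac78$. The $L^1$ norm of a function of mean zero is at most its oscillation, and $Q$ does not increase that norm. This proves the claim.
\end{proof}

\begin{theorem}[The typical cost]\label{thm:typical}
Let $u$ be large and satisfy \eqref{eq:nonresonant}. For almost every initial state, the execution is nonterminating and
\begin{equation}\label{eq:typical}
        K=\frac{(1-\theta)N(n)+\theta N(n+1)+3}{2}+O\!\left(\frac{L^3}{u}\right).
\end{equation}
Moreover, $\sup\Kset(u)\asymp L$.
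\end{theorem}

\begin{proof}
From $P^k-Q^k=\sum_{i<k}Q^{k-1-i}(P-Q)P^i$ and Lemmas~\ref{lem:LY} and~\ref{lem:limit}, we get $\|(P^k-Q^k)f\|_1\le CkV(f)/u$. For $\int f=0$, the same lemmas give
\[
 V(P^{2k}f)\le C\eta^kV(P^kf)+C\|P^kf\|_1
 \le C'\bigl(\eta^k+(7/8)^{k/4}+k/u\bigr)V(f).
\]
Choose $k$ and then a lower bound on $u$ so that the last factor is at most $\frac12$. Then $V(P^if)\le C\zeta^iV(f)$ for all $i$ and all $f$ of mean zero, with $C$ and $\zeta<1$ independent of $u$. Hence
\[
        h=\lim_{i\to\infty}P^i1=1+\sum_{i\ge0}P^i(P1-1)
\]
is an invariant probability density, and
\begin{equation}\label{eq:density}
        \|h\|_\infty=O(1),\qquad
        \|h-1\|_1\le C\sum_{i\ge0}\min\{1/u,\zeta^i\}=O(L/u).
\end{equation}

By approximation, $P^if\to h\int f$ in $L^1$ for every integrable $f$. If $G$ is an invariant set, then $\int_Gf=\int_GP^if\to\int_Gh\int f$, so $\one_G$ is constant almost everywhere. Thus the measure $\mu$ with density $h$ is ergodic, and the conclusion of Birkhoff's theorem for $\mu$ holds at Lebesgue almost every point.

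By \eqref{eq:t} and \eqref{eq:density}, the $\mu$-distribution of $t$ is within $O(L/u)$, in total variation, of the distribution with mass $1-\theta$ at $n$ and mass $\theta$ at $n+1$. The image of $h$ under $Z$ is bounded, and it is within $O(L/u)$ of $\one_{(0,1]}$ in $L^1$. So the distribution of $j$ is within $O(L/u)$ of $(2^{-i})_{i\ge1}$, and $\mu\{j=i\}=O(2^{-i})$. Using \eqref{eq:sizes}, and splitting the sum over $i$ at $2L$, we obtain
\begin{gather*}
        \int N(t)\,\mathrm d\mu=(1-\theta)N(n)+\theta N(n+1)+O(L^2/u),\\
        \int j\,\mathrm d\mu=2+O(L^2/u),\qquad\int\log_2s_t\,\mathrm d\mu=O(1/u).
\end{gather*}
Birkhoff's theorem and Lemma~\ref{lem:cost} now give \eqref{eq:typical}. In particular, $\sup\Kset(u)\ge L/2$.

Finally, consider any nonterminating execution. If $j_k=j_{k+1}=0$, then $y_{k+1}<1/u$ and $Z(y_{k+1})>1$, which forces $t_{k+1}=n+1$. Thus $\xi_k,\xi_{k+1}\in(0,1)$ and $\xi_{k+1}-\xi_k=-\alpha+O(1/u)$. Since $|\alpha|\ge\varepsilon/2$, runs of digits with $j=0$ have bounded length. Hence $K=O(L)$.
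\end{proof}

Under \eqref{eq:resonant}, the right side of \eqref{eq:typical} equals $(N(n)+3)/2+o(1)$, whereas almost every start has cost at least $N(n)$. So the excluded window $0<d<\frac12$ is asymptotically exact.

\section{Consequences for the Lewis--Overton conjecture}\label{sec:consequence}

The conjecture asserts that the ratio $\Delta(u)=\sup\Kset(u)/\inf\Kset(u)$ equals one, and~\cite{QChen} shows that it exceeds one on $(9/5,13/6)$. We can now give its maximal growth.

\begin{corollary}[Sharp dependence on the initialization]\label{cor:sharp}
We have
\[
        \limsup_{u\to\infty}\frac{\Delta(u)}{u\ln u}=2.
\]
For $u=n+1/(n-1)$, with $n$ even and tending to infinity, almost every initialization has cost $(2+o(1))u\ln u$, while some have cost $1$. For all large tilts in this sequence, the set of rates is disconnected.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:range}, $\inf\Kset(u)=1$ and $\Delta(u)\le(2+o(1))u\ln u$. For the stated tilts $d=n/(n-1)^2$, so $ud>1$ and $ud\to1$. Since $n+1$ is odd, $N(n+1)=2L+O(1)$. Formula \eqref{eq:profile} gives $K=(2+o(1))uL\ln2=(2+o(1))u\ln u$. By the last assertion of Theorem~\ref{thm:resonant}, every cost has this size or is at most $2L+5$, and both kinds occur.
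\end{proof}

One may also weaken the conjecture by discarding a null set of initializations, and ask how the rate behaves for large tilts. We recall the law $\log_2\rho\sim-1/\log_2u$ as a prediction from the numerical discussion in~\cite{LO2008}, and claim no priority for it. It holds for most tilts, but not for all.

\begin{corollary}[Three asymptotic laws]\label{cor:laws}
For almost every initialization, as $u\to\infty$,
\[
 -\log_2\rho\sim
 \begin{cases}
 1/\log_2u&\text{along a set of tilts of asymptotic density one},\\
 2/\log_2u&\text{along the powers of two},\\
 1/(2u\ln u)&\text{along }u=n+1/(n-1)\text{ with $n$ even}.
 \end{cases}
\]
\end{corollary}

\begin{proof}
The tilts with $u\theta\ge2$ and $\nu(n),\nu(n+1)\le\sqrt L$ have density one. For them $N(n)\sim N(n+1)\sim2L$ by \eqref{eq:N}, so \eqref{eq:typical} gives $K\sim L$. If $u$ is a power of two, then $\theta=1$ and $N(n+1)=L+1$, so $K=L/2+2+o(1)$. The third law is contained in Corollary~\ref{cor:sharp}.
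\end{proof}

The slow regime has a simple description in terms of the line search. It repeats the accepted stepsizes $n+1$ and $1$, spending a logarithmic number of trials on each pair while reducing the error by a factor of only about $1-1/u$. At resonant tilts, an execution that leaves this pattern is sent back to it by the stepsizes $\frac12$ and $n$. It remains open to describe the typical cost at the two edges of the window, where this return mechanism breaks down.

\begin{thebibliography}{99}

\bibitem{BK}
M.~Blank and G.~Keller.
Stochastic stability versus localization in one-dimensional chaotic dynamical systems.
\emph{Nonlinearity}, 10:81--107, 1997.

\bibitem{QChen}
Q.~Chen.
Initialization-dependent BFGS trial rates for tilted absolute values.
arXiv preprint, September 2026.

\bibitem{YChen}
Y.~Chen.
Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data.
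arXiv:2612.20730, 2026.

\bibitem{CM}
N.~Chernov and R.~Markarian.
\emph{Chaotic Billiards}.
American Mathematical Society, 2006.

\bibitem{GL}
J.~Guo and A.~S. Lewis.
Nonsmooth variants of Powell's BFGS convergence theorem.
\emph{SIAM J. Optim.}, 28:1301--1311, 2018.

\bibitem{Keller}
G.~Keller.
Stochastic stability in some chaotic dynamical systems.
\emph{Monatsh. Math.}, 94:313--333, 1982.

\bibitem{KL}
G.~Keller and C.~Liverani.
Stability of the spectrum for transfer operators.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 28:141--152, 1999.

\bibitem{LY}
A.~Lasota and J.~A. Yorke.
On the existence of invariant measures for piecewise monotonic transformations.
\emph{Trans. Amer. Math. Soc.}, 186:481--488, 1973.

\bibitem{LO2008}
A.~S. Lewis and M.~L. Overton.
Nonsmooth optimization via BFGS.
Preprint, 2008.

\bibitem{LO2013}
A.~S. Lewis and M.~L. Overton.
Nonsmooth optimization via quasi-Newton methods.
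\emph{Math. Program.}, 141:135--163, 2013.

\bibitem{Xie}
Y.~Xie.
BFGS on convex nonsmooth functions: convergence and failure.
arXiv:2611.39599, 2026.

\bibitem{XW}
Y.~Xie and A.~W\"achter.
On the convergence of BFGS on a class of piecewise linear non-smooth functions.
arXiv:1712.08571, 2017.

\end{thebibliography}

\end{document}
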